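# Excluded Minors and the Iteration Complexity of Exact Data-Driven Inverse Optimization for Totally Unimodular Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected subgradient descent on the suboptimality loss finds weights that explain $N$ observed solutions of an integer linear program within $O(\gamma(\ell_{\mathrm{sub}})^{-2})$ iterations, where $\gamma(\ell_{\mathrm{sub}})$ is a margin. In dimension $d$, the known lower bound on $N\gamma(\ell_{\mathrm{sub}})$ is inverse polynomial for M$^\natural$-convex feasible regions, but only $d^{-O(d)}$ for totally unimodular constraints. We ask which totally unimodular matrices guarantee a large margin, and we answer this for every class of such matrices closed under taking minors. Exactly three behaviors occur: the worst-case value of $N\gamma(\ell_{\mathrm{sub}})$ is at least inverse polynomial, is $2^{-\Theta(d)}$, or is $d^{-\Theta(d)}$. Four explicit families of graphs decide which one holds. In the polynomial case, each connected component of the program becomes M$^\natural$-convex after a change of basis and the fixing of boundedly many variables. The same trichotomy holds for the size of equivalent integer objectives and for the actual worst-case number of iterations on the unit ball.

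## 1. Introduction

In inverse optimization one observes decisions and seeks an objective under which they are optimal. We consider forward problems $\max_{x\in X(s)}\theta^\top x$ with $X(s)\subset\mathbb Z^d$. Given states $s^{(1)},\dots,s^{(N)}$ and solutions $x^{(n)}$ that are optimal for an unknown $\theta^*$, the data-driven inverse optimization problem (DDIOP) is to find a weight that makes all the $x^{(n)}$ optimal. Such weights are the zeros of the convex suboptimality loss $\ell_{\mathrm{sub}}$ (Mohajerin Esfahani et al., 2018).

Kitaoka (2024) proved that projected subgradient descent (PSGD) reaches a zero within $O(\gamma(\ell_{\mathrm{sub}})^{-2})$ iterations, for a margin $\gamma(\ell_{\mathrm{sub}})>0$. Kitaoka (2026a) then estimated this margin. On the probability simplex, the estimates are
$$
N\gamma(\ell_{\mathrm{sub}})=\Omega(d^{-2})\qquad\text{and}\qquad N\gamma(\ell_{\mathrm{sub}})=\Omega\big(d^{-(d+1)/2}\,2^{-(d-1)}\big)
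$$
for M$^\natural$-convex feasible regions and for totally unimodular (TU) constraints, respectively. The second estimate uses only the $\ell_\infty$ norm of the Graver basis. This norm is $1$ for every TU matrix, so it cannot distinguish a single cardinality constraint from an arbitrary network.

This raises the question studied here. *Which TU matrices guarantee a polynomial margin for all data, and is M$^\natural$-convexity the only possible reason?* We answer it for all minor-closed classes of TU matrices. These are the classes closed under dropping a constraint, fixing a variable, and exchanging a variable with a slack, as well as under relabeling and sign changes.

### Contributions

- **A trichotomy.** In every minor-closed class, the worst-case value of $N\gamma(\ell_{\mathrm{sub}})$ is at least $d^{-O(1)}$, is $2^{-\Theta(d)}$, or is $d^{-\Theta(d)}$. Four families of graphs determine the case (Theorem 4.3).
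- **Better bounds for individual matrices.** Excluding one graph from each of two families improves $d^{-O(d)}$ to $2^{-O(d)}$. Excluding one from each of the four gives $d^{-O(1)}$ (Theorem 4.2).
- **A converse to the M$^\natural$-convex bound.** In a class with polynomial margin, every connected matrix is, after pivots and sign changes, a laminar matrix with boundedly many extra columns (Theorem 4.4).
- **Actual iteration counts.** The trichotomy holds for the worst-case running time of PSGD on the unit ball, and not only for its upper bound (Theorem 4.5).

We discuss earlier work in §2 and fix the setting in §3. The results are stated in §4 and compared with the known bounds in §5. The margin bounds and their tightness are proved in §6, and the iteration bounds in §7.

## 2. Related Work

**Inverse optimization with discrete structure.** The closest work is Kitaoka (2026a), whose reduction of the margin to a test set we use. Oki and Sakaue (2026) obtain finite regret for M-convex action sets. Kitaoka (2026b,c) gives margin bounds for online and other variants, again polynomial under M-convexity or M$^\natural$-convexity. These works give sufficient conditions for a polynomial margin, whereas we seek conditions that are also necessary.

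**Equivalent integer objectives.** Replacing an objective by an equivalent one with small integer entries is studied by Frank and Tardos (1987) and Eisenbrand et al. (2019). For threshold functions, Håstad (1994) showed that weights of size $d^{\Omega(d)}$ can be necessary; see also Alon and Vu (1997). Our $d^{-\Omega(d)}$ instances are direct embeddings of Håstad's function. Bernstein, Bodwin and Wein (2024) show that preserving all shortest paths of a graph can force exponential aspect ratio.

**Matroid structure.** Briański et al. (2022) relate the $\ell_1$ norm of the Graver basis to matroid depth parameters. Ding (1996) characterized the minor-closed classes of graphs with polynomially many circuits. For graphs, the boundary of our third regime coincides with his (Remark 6.8), and we claim no novelty for it as a statement about counting circuits.

**Techniques.** We rely on theorems of Geelen, Gerards and Whittle (2002, 2007) and Tutte (1965). The state spaces in §6.2 are those of trellis realizations of linear codes (cf. Kashyap, 2009). The argument with gates in §6.4 is inspired by the analysis of polynomially ambiguous automata (Weber and Seidl, 1991; Gallot, Lhote and Nguyễn, 2026). The doubling of variables in §6.6 follows Hochbaum et al. (1993).

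**Positioning of this paper.** To our knowledge, the trichotomy, the single-exponential bound and the characterization of the polynomial regime are new, both for margins and for equivalent objectives.

## 3. Problem Setup and Algorithms

For $A\in\mathbb Z^{p\times d}$, put $\widetilde A=[A\mid I_p]$ and let $E$ be its set of columns. We identify $x\in\mathbb R^d$ with $\widetilde x=(x,-Ax)\in\ker\widetilde A$.

**Assumption 3.1.** The matrix $A$ is TU, and each feasible region is a finite set
$$
X(s)=\{x\in\mathbb Z^d\mid b^-(s)\le\widetilde x\le b^+(s)\},\qquad b^\pm(s)\in(\mathbb Z\cup\{\pm\infty\})^E.
$$
The weight set $\Theta$ is the Euclidean unit ball $B^d$ or the probability simplex $\Delta^{d-1}$. For some $\theta^*\in\Theta$, each $x^{(n)}$ is the unique maximizer of $\theta^{*\top}x$ on $X(s^{(n)})$. At least one $X(s^{(n)})$ is not a singleton.

An *instance* is a matrix together with data satisfying this assumption. Systems $Ax\le b(s)$ are included. Let $Y^{(n)}$ be the vertex set of $\operatorname{Conv}X(s^{(n)})$. The loss and its margin are
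$$
\ell_{\mathrm{sub}}(\theta)=\frac1N\sum_{n=1}^N\max_{x\in X(s^{(n)})}\theta^\top(x-x^{(n)}),
$$
$$
\gamma(\ell_{\mathrm{sub}})=\max_{\theta\in\Theta}\ \min_{(x^n)_n\in\prod_nY^{(n)}\setminus\{(x^{(n)})_n\}}\ \frac1N\sum_{n=1}^N\theta^\top(x^{(n)}-x^n).
$$

At $\theta^t$, a solver returns maximizers $x^{t,n}$, which give the subgradient $\nabla_t=\frac1N\sum_n(x^{t,n}-x^{(n)})$. Let $L$ bound the norm of $\frac1N\sum_n(x^n-x^{(n)})$ over all feasible $x^n$. PSGD with square root step length (SRSL) and parameter $\beta>0$ is
$$
\theta^{t+1}=\operatorname{Proj}_\Theta\big(\theta^t-\beta t^{-1/2}\nabla_t/\|\nabla_t\|_2\big),
$$
with no move if $\nabla_t=0$.

**Theorem 3.2** (Kitaoka, 2024, Corollary 4.9). PSGD (SRSL) reaches $\ell_{\mathrm{sub}}=0$ within
$$
\max\left\{1,\ \left(\frac{L\,(\operatorname{diam}(\Theta)^2+(1+\log2)\beta^2)}{\beta\,\gamma(\ell_{\mathrm{sub}})}\right)^2-2\right\}
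$$
iterations.

Matroid terminology follows Oxley (2011). Let $M(A)$ be the column matroid of $\widetilde A$. It is regular and has nullity $d$. A *signed circuit* is a vector of $\ker\widetilde A\cap\{0,\pm1\}^E$ whose support is a circuit. Put
$$
\mathcal T(A)=\{g\mid\widetilde g\text{ is a signed circuit}\}.
$$
This set contains the unit vectors. Since $A$ is TU, the signed circuits form the Graver basis of $\widetilde A$, so every integer kernel vector is a conformal sum of them (Onn, 2010, Chapter 3).

**Definition 3.3.** $W(A)$ is the least integer $W$ with the following property: for every $\theta\in\mathbb R^d$ there is $w\in\mathbb Z^d$ such that
$$
\operatorname{sign}(w^\top g)=\operatorname{sign}(\theta^\top g)\quad\text{and}\quad|w^\top g|\le W\qquad(g\in\mathcal T(A)).
$$

Such a $w$ has the same optimal solutions as $\theta$ for all bounds $b^\pm$.

**Definition 3.4.** A class $\mathcal A$ of TU matrices is *minor-closed* if it contains every TU matrix $A'$ for which $M(A')$ is isomorphic to a minor of some $M(A)$ with $A\in\mathcal A$. We write $\Gamma_{\mathcal A}(d)$ for the infimum of $N\gamma(\ell_{\mathrm{sub}})$ over instances whose matrix lies in $\mathcal A$ and has at most $d$ columns. We write $W_{\mathcal A}(d)$ for the supremum of $W(A)$ over these matrices.

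The factor $N$ only undoes the averaging in the loss.

## 4. Main Results

### 4.1. Four obstructions and a trichotomy

**Definition 4.1.** For $r\ge3$, we use the following multigraphs and identify them with their cycle matroids.

- The *doubled cycle* $\mathsf{DC}_r$ is an $r$-cycle with every edge doubled.
- The *crossed ladder* $\mathsf{CL}_r$ has vertices $a_i,b_i$ for $0\le i\le r$. Its edges are $a_0b_0$, $a_rb_r$, and all four edges between $\{a_{i-1},b_{i-1}\}$ and $\{a_i,b_i\}$ for $1\le i\le r$.
- The *fat triangle* $\mathsf{FT}_r$ is a triangle with every edge replaced by $r$ parallel edges.
- The graph $\mathsf{DK}_r$ is $K_{2,r}$ with every edge doubled.

In each family, every member is a minor of the next.

**Theorem 4.2.** For every $r\ge3$ there is $c=c(r)$ such that the following hold for every TU matrix $A$ with $d$ columns.

(A) If $M(A)$ has no $\mathsf{DC}_r$ or $\mathsf{CL}_r$ minor, then $W(A)\le2^{cd}$.

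(B) If in addition it has no $\mathsf{FT}_r$ or $\mathsf{DK}_r$ minor, then $W(A)\le(d+1)^c$.

Consequently, every instance with matrix $A$ has $N\gamma(\ell_{\mathrm{sub}})\ge d^{-1}2^{-cd}$ in case (A), and $N\gamma(\ell_{\mathrm{sub}})\ge(d+1)^{-c-1}$ in case (B).

We say that $\mathcal A$ *contains* a family if every member of the family is isomorphic to some $M(A)$ with $A\in\mathcal A$.

**Theorem 4.3.** Let $\mathcal A$ be a minor-closed class of TU matrices. For either choice of $\Theta$, exactly one of the following holds as $d\to\infty$.

1. $\mathcal A$ contains none of the four families. Then $\Gamma_{\mathcal A}(d)\ge d^{-O(1)}$ and $W_{\mathcal A}(d)\le d^{O(1)}$.
2. $\mathcal A$ contains the family $\mathsf{FT}$ or $\mathsf{DK}$, but neither $\mathsf{DC}$ nor $\mathsf{CL}$. Then $\Gamma_{\mathcal A}(d)=2^{-\Theta(d)}$ and $W_{\mathcal A}(d)=2^{\Theta(d)}$.
3. $\mathcal A$ contains the family $\mathsf{DC}$ or $\mathsf{CL}$. Then $\Gamma_{\mathcal A}(d)=d^{-\Theta(d)}$ and $W_{\mathcal A}(d)=d^{\Theta(d)}$.

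The implied constants may depend on $\mathcal A$. In cases 2 and 3, the small margins occur with $N\le d$ and two-point feasible regions.

### 4.2. Structure of the polynomial regime

**Theorem 4.4.** For every $r\ge3$ there is $c$ with the following property. Suppose that $A$ is TU and that $M(A)$ is connected and has none of the four minors with index $r$. Then pivots and sign changes transform $A$ into a matrix $A'$ with a set $Z$ of at most $c$ columns such that:

(a) every $g\in\mathcal T(A')$ has at most two nonzero entries outside $Z$;

(b) after deleting the columns in $Z$, the rows of $A'$ are indicator vectors of a laminar family.

Conversely, for any TU matrix $A'$, property (a) implies $W(A')\le2d(2d+1)^{|Z|+1}$.

Integer bounds on the sums over a laminar family define an M$^\natural$-convex set whenever they are feasible (Murota, 2003). Thus (b) shows that every nonempty slice of a feasible region, obtained by fixing the variables in $Z$, is M$^\natural$-convex.

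### 4.3. Concrete complexity of PSGD

Fix $\beta>0$ and take $\Theta$ to be the unit ball. Consider instances with matrix in $\mathcal A$, at most $d$ variables and at most $d$ samples, in which each coordinate varies by at most $1$ on each feasible region. Let $T_{\mathcal A}(d)$ be the largest number of iterations that PSGD (SRSL) takes to reach $\ell_{\mathrm{sub}}=0$, over these instances and all initial points.

**Theorem 4.5.** In the three cases of Theorem 4.3, $T_{\mathcal A}(d)$ is at most $d^{O(1)}$, is $2^{\Theta(d)}$, and is $d^{\Theta(d)}$, respectively. This holds for every tie-breaking rule of the solver.

## 5. Comparison table

A connected graph gives a TU matrix for which $\ker\widetilde A$ is the space of circulations and the variables are the edges outside a spanning tree. Table 1 applies Theorem 4.3 to the minor-closed classes generated by several kinds of networks.

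**Table 1.** Worst-case value of $N\gamma(\ell_{\mathrm{sub}})$ for capacitated flow problems.

| Networks | TU bound of Kitaoka (2026a) | This paper |
|---|---|---|
| Wheels | $\ge d^{-O(d)}$ | $\ge d^{-O(1)}$ |
| Transportation networks with a fixed number $k\ge3$ of sources | $\ge d^{-O(d)}$ | $2^{-\Theta(d)}$ |
| Multigraphs with no cycle longer than a fixed $k\ge3$ | $\ge d^{-O(d)}$ | $2^{-\Theta(d)}$ |
| Outerplanar multigraphs | $\ge d^{-O(d)}$ | $d^{-\Theta(d)}$ |

For wheels and their minors, a cycle uses at most two edges at the hub, and the other edges have nullity at most one. This gives property (a) with $|Z|\le1$. The next two classes have bounded circuit size and contain all fat triangles; note that $\mathsf{FT}_r$ is a minor of $K_{3,3r}$. The last class contains all doubled cycles.

## 6. Lower bounds on the constant $\gamma(\ell_{\mathrm{sub}})$ under excluded minors

### 6.1. Reduction to integer weights

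The first lemma is a form of the test-set reduction of Kitaoka (2026a). The second is the standard argument with Cramer's rule.

**Lemma 6.1.** Every instance satisfies $N\gamma(\ell_{\mathrm{sub}})\ge1/(d\,W(A))$.

*Proof.* Choose $w$ for $\theta^*$ as in Definition 3.3. The unit vectors lie in $\mathcal T(A)$, so $\|w\|_\infty\le W(A)$, and $w$ has the same coordinate signs as $\theta^*\neq0$. Hence $w/\|w\|_1\in\Theta$.

For feasible $x\ne x^{(n)}$, decompose $\widetilde x^{(n)}-\widetilde x$ conformally into signed circuits $\widetilde g^j$. Each $x^{(n)}-g^j$ is feasible, so $\theta^{*\top}g^j>0$ and $w^\top g^j\ge1$. Thus $w^\top(x^{(n)}-x)\ge1$. ∎

**Lemma 6.2.** Let $H$ be an integer matrix, let $\eta$ be a real vector, and put $\varepsilon=\operatorname{sign}(H\eta)$. Suppose that all square subdeterminants of $[H\mid\varepsilon]$ have absolute value at most $D$. Then some integer vector $\eta'$ satisfies $\|\eta'\|_\infty\le D$ and $\operatorname{sign}(H\eta')=\varepsilon$.

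*Proof.* Impose $(H\xi)_i\ge1$, $=0$ or $\le-1$ according to $\varepsilon_i$. This polyhedron contains a multiple of $\eta$. A minimal face of it is the solution set of a subsystem of $H\xi=\varepsilon$. Take a basic solution of the subsystem and clear its denominator by Cramer's rule. ∎

In particular, Hadamard's inequality gives
$$
W(A)\le d\,(d+1)^{(d+1)/2}\tag{6.1}
$$
for every TU matrix.

The integer vectors $w$ correspond exactly to the linear functionals on $\ker\widetilde A$ that are integral on signed circuits. Hence pivots and sign changes preserve $W$, and $W$ is the maximum of its values on the components of the matroid. Contracting one element of a series pair induces an isomorphism of kernels that is bijective on signed circuits. It therefore preserves $d$ and $W$, and it also preserves connectivity.

Accordingly, in §§6.2–6.5 we assume that $M=M(A)$ is connected and cosimple, with $|E|\ge2$. We also assume that it has no $\mathsf{DC}_r$ or $\mathsf{CL}_r$ minor. *Bounded* means bounded by a function of $r$, and $O(\cdot)$ may depend on $r$.

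### 6.2. Linked chains

Let $\mathcal Z\subseteq\mathbb F_2^E$ be the binary cycle space of $M$. We identify its members, called *cycles*, with their supports. Deleting an element restricts $\mathcal Z$ to the cycles avoiding it, and contracting an element forgets its coordinate.

Let $\mathcal Z_U$ be the space of cycles contained in $U$. The connectivity function
$$
\lambda(U)=\dim\mathcal Z-\dim\mathcal Z_U-\dim\mathcal Z_{E\setminus U}=\operatorname{rk}U+\operatorname{rk}(E\setminus U)-\operatorname{rk}E
$$
is symmetric, submodular and invariant under duality. We use three published results.

- **Grid theorem** (Geelen, Gerards and Whittle, 2007). Binary matroids with no minor isomorphic to the cycle matroid of a fixed planar graph have bounded branch-width. Since $\mathsf{DC}_r$ is planar, this applies to $M$.
- **Linked decompositions** (Geelen, Gerards and Whittle, 2002, Theorem 2.1). There is a linked branch decomposition of optimal width. Rooting it gives a binary tree with leaf set $E$ and the following properties. If $E_t$ is the set of leaves below a node $t$, then the *width* $\lambda(E_t)$ is at most a bounded number $\omega$. If $t'$ is below $t$, then $\min\{\lambda(U)\mid E_{t'}\subseteq U\subseteq E_t\}$ is the least width on the path from $t'$ to $t$.
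- **Linking theorem** (Tutte, 1965). For $U\subseteq U'$, there is a partition $(K,J)$ of $U'\setminus U$ with $\lambda_{M/K\backslash J}(U)=\min\{\lambda(U'')\mid U\subseteq U''\subseteq U'\}$. As for any minor, $K$ can be chosen independent and $J$ coindependent.

Fix such a tree. A *region* is a set $E_t$, or a set $E_t\setminus E_{t'}$ with $t'$ strictly below $t$.

A *linked chain of order $k$* is a sequence $\emptyset\ne U_0\subsetneq\dots\subsetneq U_m$ such that $\lambda(U_i)=k$ for all $i$, and $\lambda(U)\ge k$ whenever $U_0\subseteq U\subseteq U_m$. Its *pieces* are the sets $U_i\setminus U_{i-1}$.

**Lemma 6.3.** For every $m$ there is $m'=m'(m,\omega)$ with the following property. Given $m'$ pairwise disjoint regions, there is a linked chain of order at most $\omega$ with $m$ pieces, each containing one of them.

*Proof.* Suppose that $E_t$ contains $2^j$ of the regions. We first find nodes $t_0,\dots,t_j=t$, each below the next, such that every $E_{t_i}\setminus E_{t_{i-1}}$ contains one of the regions.

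For $j\ge1$, let $t'$ be the lowest node whose set contains all $2^j$ regions. If one region meets the sets of both children of $t'$, it has the form $E_{t'}\setminus E_{t''}$, and all the others lie in $E_{t''}$. Otherwise both children contain a region, and we let $t''$ be a child containing at least half of them. In both cases, put $t_{j-1}=t''$ and apply induction.

These nodes divide a path into $j$ segments. Let $k$ be the least width on the path. If $2m+1$ segments contain a node of width $k$, choose such a node in every second one of them. The corresponding sets form the required chain. Otherwise, at least $(j-2m)/(2m+1)$ consecutive segments have all widths greater than $k$, and we repeat the argument there. This can happen at most $\omega$ times. ∎

The next lemma describes a cycle as a state that is passed along the chain.

**Lemma 6.4.** For a linked chain of order $k$, there are a $k$-dimensional $\mathbb F_2$-space $V$ and linear surjections $\sigma_i\colon\mathcal Z\to V$, with kernels $\mathcal Z_{U_i}\oplus\mathcal Z_{E\setminus U_i}$, such that the following holds.

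For $i<j$, the set $Q=U_j\setminus U_i$ splits into *inputs* and *outputs*. Each input $x$ has a vector $u_x\in V$. Each output $y$ has a functional $\phi_y\in V^*$ and a set $S_y$ of inputs. The triples $(\sigma_iz,\ z|_Q,\ \sigma_jz)$ with $z\in\mathcal Z$ are exactly the solutions $(v,\zeta,v')$ of
$$
v'=v+\sum_{x\text{ input}}\zeta_xu_x,\qquad \zeta_y=\phi_y(v)+\sum_{x\in S_y}\zeta_x\quad(y\text{ output}).\tag{6.2}
$$

*Proof.* Apply the linking theorem to $U_0\subseteq U_m$. Let $\mathcal Z^0$ be the space of cycles avoiding $J$. Let $\mathcal Z^{00}$ consist of those $z\in\mathcal Z^0$ that agree on $U_0$ with a member of $\mathcal Z^0$ contained in $U_m$. Then $V=\mathcal Z^0/\mathcal Z^{00}$ has dimension $\lambda_{M/K\backslash J}(U_0)=k$.

The space $\mathcal N_i=\mathcal Z_{U_i}\oplus\mathcal Z_{E\setminus U_i}$ has codimension $k$ in $\mathcal Z$. Also $\mathcal Z^0\cap\mathcal N_i\subseteq\mathcal Z^{00}$, as witnessed by $z\cap U_i$. Comparing dimensions, we get equality here and $\mathcal Z^0+\mathcal N_i=\mathcal Z$. So the quotient map $\mathcal Z^0\to V$ extends to a map $\sigma_i$ with kernel $\mathcal N_i$.

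The state $\sigma_iz$ is determined by $z\cap U_i$, and also by $z\setminus U_i$. Moreover, cycles with equal states can be *glued*: if $\sigma_iz=\sigma_iz'$, then $(z\cap U_i)\cup(z'\setminus U_i)$ is a cycle.

Take $J\cap Q$ as the inputs and $K\cap Q$ as the outputs. The map $z\mapsto(\sigma_iz,z|_{J\cap Q})$ is onto, because $J$ is coindependent and $\sigma_i(\mathcal Z^0)=V$. Suppose that it vanishes at $z$. Glue $z$ to the empty cycle at $U_i$ and to a member of $\mathcal Z^0$ at $U_j$, keeping $z\cap Q$. The result lies in $\mathcal Z^0$, so $\sigma_jz=\sigma_iz=0$. Hence $z\cap Q$ is a cycle in the independent set $K$, and it is empty. Thus $z|_Q$ and $\sigma_jz$ are linear functions of $(\sigma_iz,z|_{J\cap Q})$. They have the form (6.2) because $\sigma_i=\sigma_j$ on $\mathcal Z^0$. ∎

A subchain of a linked chain is linked, and we use the same maps $\sigma_i$ for it.

Call an output $y$ a *rail* if $\phi_y\ne0$, and *inner* otherwise. The outputs of a piece are independent in $M$, since a cycle consisting of them has $v=0$ and no inputs.

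If $y$ is inner and $x\in S_y$, we may *exchange* $x$ and $y$ by solving the equation of $y$ for $\zeta_x$. This has the following effects:

- $x$ becomes an inner output, and $y$ becomes an input with vector $u_x$;
- $u_x$ is added to the vector of every other input in $S_y$;
- every other set $S_{y'}$ containing $x$ becomes $S_{y'}\triangle(S_y\cup\{y\})$.

The rails and their functionals do not change. A *description* of a piece is any system (6.2) obtained by exchanges.

### 6.3. Five local patterns

Consider the following patterns in a description.

- **(P1)** A rail $y$ and an input $x\in S_y$ with $\phi_y(u_x)=0$.
- **(P2)** Rails $y,y'$ with $\phi_y\ne\phi_{y'}$, and an input $x$ with $\phi_y(u_x)=\phi_{y'}(u_x)=1$.
- **(P3)** Rails $y,y'$ with the same functional $\phi$, and inputs $x\in S_y\setminus S_{y'}$ and $x'\in S_{y'}\setminus S_y$ with $\phi(u_x)=\phi(u_{x'})=1$.
- **(P4)** Inputs $x,x'$ with distinct nonzero vectors, and an output $y$ such that either $y$ is inner and $x,x'\in S_y$, or $\phi_y(u_x)=\phi_y(u_{x'})=1$.
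- **(P5)** An inner output $y$ and distinct $x,x',x''\in S_y$ with $u_x=0$ and $u_{x'}=u_{x''}\ne0$.

A piece is *tame* if no description contains (P1)–(P3). It is *very tame* if no description contains any of the five patterns.

**Lemma 6.5.** In a linked chain of order at most $\omega$, all but boundedly many pieces are tame. If $M$ also has no $\mathsf{FT}_r$ or $\mathsf{DK}_r$ minor, all but boundedly many are very tame.

*Proof.* There are boundedly many choices for the vectors and functionals in a pattern. It thus suffices to find a forbidden minor when one pattern, with the same vectors and functionals, occurs in $4r$ pieces.

We delete all inputs and contract all outputs, except as stated below. An unused piece then imposes only $v'=v$. By gluing, the cycles of the resulting minor are obtained by concatenating the remaining equations.

Deleting $U_0$ forces the initial state to be $0$. Deleting $E\setminus U_m$ forces the final state to be $0$, while contracting it leaves the final state free.

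For $\phi\ne0$ we can also create a *source for $\phi$*. Choose a cycle $z$ with $\phi(\sigma_0z)=1$ and with $z\cap U_0$ minimal. No cycle $z'$ meets $U_0$ in a nonempty proper subset of $z\cap U_0$, since $z'$ or $z+z'$ would contradict minimality. Delete $U_0\setminus z$, and contract all but one element $e$ of $z\cap U_0$. The initial state is now $\zeta_ev_0$ with $\phi(v_0)=1$.

For (P1)–(P3), contract $E\setminus U_m$.

*(P1).* Create a source for $\phi_y$, and keep $x,y$ in $r$ pieces. The equations are $\zeta_{x_i}+\zeta_{y_i}=\zeta_e$. Contracting $e$ gives $\mathsf{DC}_r$.

*(P2).* Create a source for $\phi_y+\phi_{y'}$. In $2r$ pieces, alternately keep $x$ and keep $y,y'$. Then $\zeta_{y_i}+\zeta_{y_i'}=\zeta_e$, and the kept inputs allow arbitrary values of the $\zeta_{y_i}$. Contracting these inputs and $e$ gives $\mathsf{DC}_r$.

*(P3).* Delete $U_0$. Keep $x$ in one piece, all four elements in the next $r$ pieces with the pattern, and $y$ in one further piece. Writing $f_i$ for the successive values of $\phi(v)$, we obtain
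$$
\zeta_{y_i}=f_{i-1}+\zeta_{x_i},\qquad\zeta_{y_i'}=f_{i-1}+\zeta_{x_i'},\qquad f_i=f_{i-1}+\zeta_{x_i}+\zeta_{x_i'},
$$
where $f_0$ and $f_r$ are the values of the two end elements. This is the cycle space of $\mathsf{CL}_r$, with $y_i=a_{i-1}a_i$, $x_i=a_{i-1}b_i$, $y_i'=b_{i-1}b_i$ and $x_i'=b_{i-1}a_i$.

For (P4) and (P5), delete both $U_0$ and $E\setminus U_m$.

*(P4).* We first produce $r$ pairs $x,x'$ constrained by $\zeta_x=\zeta_{x'}$. If $y$ is inner, keep $x,x'$ and delete $y$ in each of the first $r$ pieces with the pattern. Otherwise use the first $2r$ such pieces, alternately keeping $x,x'$ and deleting $y$. After contracting each $x'$, every pair acts as one input with vector $u_x+u_{x'}$. In later pieces, keep $r$ copies of $x$ and $r$ copies of $x'$. The cycles are now the linear dependencies among $r$ copies each of $u_x$, $u_{x'}$ and $u_x+u_{x'}$. This is $\mathsf{FT}_r$.

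*(P5).* Keep the four elements in $r$ pieces. The equations are $\zeta_{y_i}+\zeta_{x_i}+\zeta_{x_i'}+\zeta_{x_i''}=0$ and $\sum_i(\zeta_{x_i'}+\zeta_{x_i''})=0$. They define $\mathsf{DK}_r$. ∎

### 6.4. Proof of Theorem 4.2(A)

The *profile* of a circuit $C$ at $U_i$ is the pair consisting of $\sigma_iC$ and the subspace $\{\sigma_iz\mid z\in\mathcal Z,\ z\cap U_i\subseteq C\}$. There are boundedly many profiles.

**Lemma 6.6.** Let $Q=U_i\setminus U_{i-1}$ be tame. If a circuit $C\not\subseteq U_i$ has the same profile $(v,\Sigma)$ at $U_{i-1}$ and $U_i$, then $C\cap Q$ consists of rails.

*Proof.* Choose a description in which the set $I$ of inputs in $C$ is smallest. No inner output $y\notin C$ has $S_y\cap I\ne\emptyset$, since an exchange would shrink $I$.

For $P\subseteq I$ and $v_0\in V$, call $(v_0,P)$ *admissible* if the solution of (6.2) with initial state $v_0$ and input set $P$ is contained in $C$. By the preceding paragraph, this means
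$$
\phi_y(v_0)=|S_y\cap P|\pmod2\qquad\text{for all rails }y\notin C.
$$
The pair $(v,I)$ is admissible.

Let $\Phi$ be the set of functionals of rails outside $C$. For $\phi\in\Phi$, the sets $S_y$ of the rails $y\notin C$ with functional $\phi$ are nested, because (P1) and (P3) are absent. Let $P_\phi$ be the intersection of $I$ with the smallest of them. Put $P=\bigcup_\phi P_\phi$ and $\bar u=\sum_{x\in P}u_x$. Since (P1) and (P2) are absent,
$$
S_y\cap P=P_{\phi_y}\ \text{ for rails }y\notin C,\qquad\phi(\bar u)=|P_\phi|=\phi(v)\ \text{ in }\mathbb F_2\text{ for }\phi\in\Phi.
$$
Hence $(v,P)$ and $(\bar u,P)$ are admissible, with final states $v+\bar u$ and $0$.

The first pair shows that $v+\bar u\in\Sigma$, so $\bar u\in\Sigma$. We can therefore glue the second solution to a subset of $C\cap U_{i-1}$ on the left and to the empty set on the right. This gives a cycle that contains $P$ and lies in the independent set $C\cap U_i$. Thus $P=\emptyset$.

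Now $(v,\emptyset)$ is admissible. Adding its solution to $C\cap Q$ gives a solution with both states $0$, that is, a cycle. It contains $I$ and lies in $C\cap Q$, so $I=\emptyset$. By (6.2), $C$ then contains no inner output either. ∎

**Proposition 6.7.** For circuits $C,C'$, any family of disjoint regions, each containing a nonempty cycle within $C\cup C'$, has bounded size.

*Proof.* A large family gives, by Lemma 6.3, a long linked chain with such a cycle in every piece. Pass to a long subchain on which the profiles of $C$ and $C'$ are constant. By Lemma 6.5, some piece $Q=U_i\setminus U_{i-1}$ other than the last two is tame.

If $C\subseteq U_i$, the last two pieces would contain disjoint nonempty cycles inside $C'$, which is impossible. So $C\not\subseteq U_i$, and likewise $C'\not\subseteq U_i$. By Lemma 6.6, $(C\cup C')\cap Q$ consists of rails and is independent, a contradiction. ∎

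*Proof of Theorem 4.2(A).* We express every signed circuit as a short sum from a list of $O(d)$ vectors, and then apply Lemma 6.2.

**Step 1: $|E|=O(d)$.** The dual $M^*$ is simple and binary, of rank $d$. If $|E|\ge2^\omega$, some node has $2^\omega\le|E_t|<2^{\omega+1}$. The rank of $E_t$ in $M^*$ then exceeds $\omega\ge\lambda(E_t)$, so deleting $E_t$ lowers the rank of $M^*$. Deletion does not increase branch-width. Induction gives $|E|\le2^{\omega+1}d$.

**Step 2: Gates.** A *trace at $t$* is the restriction of a signed circuit to $E_t$, extended by zero. A *completion* of a trace $a$ is a vector $h$ supported outside $E_t$ such that $a+h$ is a signed circuit. A *gate at $t$* is a class of all traces having the same completions.

Each node has at most a bounded number $q$ of gates. To see this, work over $\mathbb F_3$. There $\widetilde A$ still represents $M$, and the signed circuits are the nonzero kernel vectors of minimal support. All traces that are whole circuits lie in one gate. For any other nonzero trace $a$, a vector $h$ is a completion exactly when

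- its support is independent,
- $\widetilde Ah=-\widetilde Aa$, and
- the spans of the supports of $a$ and $h$ meet in dimension one.

These conditions depend on $a$ only through one vector and one subspace of $\operatorname{span}E_t\cap\operatorname{span}(E\setminus E_t)$. That space has dimension at most $\omega$.

Return to the reals. Two traces in one gate differ by a vector of $\ker\widetilde A$. Replacing the part of a trace below a descendant by another trace in the same gate at that descendant does not change its gate.

For a gate $G$ at $t$, let $\pi(G)$ be the largest $j$ for which there are $a,a'\in G$ and $j$ disjoint regions in $E_t$, on each of which $a-a'$ restricts to a nonzero kernel vector. By Proposition 6.7, $\pi$ is bounded. Also $\pi(G)=0$ exactly when $G$ is a singleton. If a trace in $G$ has gates $G_1,G_2$ at the two children, replacement gives
$$
\pi(G)\ge\pi(G_1)+\pi(G_2).\tag{6.3}
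$$

**Step 3: A digraph with unique paths.** Draw an arc with label $b$ from a gate $G_1$ at a child of $t$ to a gate $G$ at $t$ if $\pi(G_1)=\pi(G)\ge1$, the set $\{b\}$ is a gate at the other child, and $G_1+b\subseteq G$.

There is at most one directed path from a gate $G'$ at $t'$ to a gate $G$ at $t$. Indeed, the sum of its labels determines such a path. Two paths would give different sums $h,h'$, supported on $E_t\setminus E_{t'}$, with $G'+h\subseteq G$ and $G'+h'\subseteq G$. Then $h-h'$ is a nonzero kernel vector. If $a,a'$ witness $\pi(G')$, the traces $a+h$ and $a'+h'$ show that $\pi(G)>\pi(G')$, a contradiction.

At each gate with an outgoing arc, *prefer* one arc that starts a longest directed path. Let $\psi(G)$ be the sum of the labels on the maximal preferred path from $G$.

A directed path ending at a gate at $t$ has at most $q$ non-preferred arcs. To see this, note that the preferred path from the tail of each such arc also reaches a gate at $t$. If two of these gates were equal, there would be two paths to that gate from the lower tail. Consequently, the label sum of any directed path is a sum of at most $q$ labels and at most $q+1$ differences $\psi(G)-\psi(G')$.

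**Step 4: Short representations.** Let $\mathcal B$ be the list of all vectors $\psi(G)$ and all members of singleton gates. It has length $O(d)$. In a suitable order, each entry is zero, a signed unit vector, or the sum of two earlier entries. For singleton gates this follows from (6.3), and for $\psi$ it follows from the definition.

Fix a signed circuit and consider its gate at every node. By (6.3), the nodes with $\pi\ge1$ form a rooted subtree with boundedly many leaves. This subtree contains no leaf of the whole tree, since $M$ has no loops. The circuit is the sum of its traces at the highest nodes with $\pi=0$, and these traces belong to $\mathcal B$.

Call a node of the subtree *quiet* if one child has the same value of $\pi$. The other child then has value $0$, and its trace is the label of an arc. Below a non-quiet node $\pi$ strictly decreases, so there are boundedly many non-quiet nodes. Hence the quiet nodes form boundedly many vertical paths. By Step 3, the circuit is a signed sum of boundedly many entries of $\mathcal B$.

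**Step 5: Integer weights.** Introduce a variable for each element of $E$ and each entry of $\mathcal B$. Let $H$ have one row for the defining relation of each entry, and one row for the short sum representing each signed circuit. This matrix has $O(d)$ columns, and its rows have bounded $\ell_1$ norm.

Given $\theta$, assign $(\theta,0)$ to the variables of $E$ and extend by the defining relations. By Hadamard's inequality, Lemma 6.2 applies with $D=2^{O(d)}$. The resulting integer vector still satisfies the defining relations. Its restriction to $E$ therefore has the same sign as $\theta$ on every signed circuit, with values of size at most $|E|D=2^{O(d)}$. ∎

**Remark 6.8.** Step 4 also shows that $M$ has $d^{O(1)}$ circuits, whereas doubled cycles and crossed ladders have exponentially many. This is the connection with Ding (1996). Counting circuits does not separate the first two regimes: $\mathsf{DK}_r$ has $\Theta(r^2)$ circuits, as does a bundle of $r$ parallel edges.

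### 6.5. Decomposition into hub trees

In this subsection, $M$ also has no $\mathsf{FT}_r$ or $\mathsf{DK}_r$ minor.

Consider a graph consisting of a tree $\tau$ with two *terminals* $a,b$, possibly equal, and any number of *spokes* joining $\tau$ to a further vertex $h$. Vertices other than $a,b,h$ are *ordinary*. A set $F\subseteq E$ is a *hub tree* if it is the edge set of such a graph and the following hold:

- **(H1)** every cycle of the graph belongs to $\mathcal Z$;
- **(H2)** every $z\in\mathcal Z$ has even degree at every ordinary vertex.

A single element is a hub tree, taken as the edge $ab$. Let $\mathcal Z^+$ be the space of subsets of $F$ with even degree at all ordinary vertices. The cycle space of the graph has codimension at most two in $\mathcal Z^+$, so $\lambda(F)\le2$. By (H2) and cosimplicity, ordinary vertices have degree at least three.

**Lemma 6.9.** A very tame piece in a chain of order at most $\omega$ is a union of at most $2^{\omega+1}$ hub trees.

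*Proof.* **Step 1: Removing zero inputs.** Call an input $x$ *zero* if $u_x=0$. Choose a description with the fewest zero inputs, and suppose that one exists. As (P1) is absent, no rail has a zero input in its set.

Suppose that no inner output has both a zero and a nonzero input in its set. Let $U$ consist of the zero inputs and the outputs whose sets contain one. By (6.2), $z\cap U$ is a cycle for every cycle $z$. Since $\emptyset\ne U\ne E$, this contradicts connectivity.

So some inner output $y$ has in $S_y$ both a zero input and a nonzero input $x$. As (P4) and (P5) are absent, $x$ is its only nonzero input. Exchanging $x$ and $y$ reduces the number of zero inputs, a contradiction.

**Step 2: Classes.** Partition the inputs into the nonempty classes $J_u=\{x\mid u_x=u\}$, where $u\ne0$. For an inner output $y$, the set $S_y$ is nonempty because $M$ has no coloops. It lies in one class because (P4) is absent, and we assign $y$ to that class.

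For a rail $y$, at most one class satisfies $\phi_y(u)=1$, again by (P4). If there is one, assign $y$ to it; then $S_y\subseteq J_u$ because (P1) is absent. Otherwise $S_y=\emptyset$. Two such unassigned rails with the same functional would be in series. So there are at most $2^\omega$ unassigned rails, and we take them as single-element hub trees.

**Step 3: Laminarity.** Fix a class $J_u$. Its rails have a common functional $\phi$, since (P2) is absent. Put $S_y^*=S_y\cup\{*\}$ for its rails and $S_y^*=S_y$ for its inner outputs. These sets are distinct by cosimplicity. We claim that they form a laminar family.

The sets of two rails are nested because (P3) is absent. Suppose that the set of an inner output $y$ crosses that of an output $y'$. Choose $x_1\in S_y\setminus S_{y'}$ and $x_2\in S_y\cap S_{y'}$, and exchange $x_2$ with $y$. Now $x_1$ is a zero input in the set of $y'$. If $y'$ is a rail, this is (P1). If $y'$ is inner, its new set also contains $y$ and an element of the old $S_{y'}\setminus S_y$, both with vector $u$. This is (P5). The claim follows.

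**Step 4: The graph.** Let $\tau$ have a root $b$ and one vertex for each set $S_y^*$. Join this vertex, by the edge $y$, to the smallest strictly larger set, or to $b$ if there is none. Place each member of $J_u\cup\{*\}$ at the smallest set containing it, or at $b$ if there is none. Attach each input as a spoke at its place, and let $a$ be the place of $*$.

The output equations in (6.2) give (H2). A cycle of the graph consists of two spokes and the tree path between them. It is the solution of (6.2) with these two inputs and $v=v'=0$, which gives (H1). There are at most $2^\omega$ classes. ∎

**Lemma 6.10.** If $F$ is a hub tree and $U\subseteq E$, then $F\cap U$ can be partitioned into hub trees whose number is bounded by a function of $\lambda(U)$.

*Proof.* Call an ordinary vertex $\nu$ *mixed* if it meets edges both in and outside $U$. Let $\chi_\nu(z)$ be the parity of the number of edges of $z\cap U$ at $\nu$. By (H2), this functional vanishes on $\mathcal Z_U\oplus\mathcal Z_{E\setminus U}$. By (H1), the functionals $\chi_\nu$ therefore span a space of dimension at most $\lambda(U)+2$ on $\mathcal Z^+$.

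We claim that at most three mixed vertices give the same functional on $\mathcal Z^+$. Leave a mixed vertex $\nu$ along one edge in $U$ and along one edge outside $U$. Continue both walks without backtracking until each reaches $a$, $b$ or $h$. Their union $z$ lies in $\mathcal Z^+$ and has $\chi_\nu(z)=1$. Every mixed vertex with the same functional therefore lies on the path $\Pi\subseteq\tau$ formed by the ordinary vertices of $z$.

Repeat the construction with the same first two edges, but choose all later edges outside $\Pi$. This is possible because ordinary vertices have degree at least three. The new walks visit at most three vertices of $\Pi$, which proves the claim. So there are at most $3\cdot2^{\lambda(U)+2}$ mixed vertices.

Let $B$ consist of the mixed vertices, the terminals, and the branch vertices of the subtree spanning them. Its size is bounded in terms of $\lambda(U)$. Each component of $\tau-B$ has one or two neighbors in $B$, and its incident edges lie all in $U$ or all outside $U$.

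A component with two neighbors, together with its incident edges, is a hub tree with those neighbors as terminals. So is a tree edge with both ends in $B$. There are $|B|-1$ objects of these two kinds, and we keep those lying in $U$.

For each $\nu\in B$, collect the spokes at $\nu$ that lie in $U$ and the components lying in $U$ whose only neighbor is $\nu$, with their incident edges. They form one hub tree with $a=b=\nu$. Altogether we have partitioned $F\cap U$ into at most $2|B|$ hub trees. ∎

**Proposition 6.11.** The set $E$ can be partitioned into boundedly many hub trees.

*Proof.* Call a region *bad* if it cannot be covered by $c_0=2^{\omega+1}$ hub trees. By Lemmas 6.3, 6.5 and 6.9, any family of disjoint bad regions has bounded size.

Put $c_j=c_0+2c_{j-1}$. We show that if the largest family of disjoint bad regions in $E_t$ has size $j$, then $c_j$ hub trees cover $E_t$. This is clear for $j=0$. For $j\ge1$, take a lowest node $t'$, at or below $t$, whose set contains $j$ disjoint bad regions. The set $E_t\setminus E_{t'}$ is empty or is not bad. The node $t'$ is not a leaf, and the induction hypothesis applies to both of its children. This proves the assertion.

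Thus $E$ is covered by boundedly many hub trees $F_1,F_2,\dots$. By submodularity, $\lambda(F_1\cup\dots\cup F_{i-1})\le2(i-1)$. Apply Lemma 6.10 to each $F_i\setminus(F_1\cup\dots\cup F_{i-1})$. ∎

### 6.6. Proofs of Theorems 4.4 and 4.2(B)

*Proof of Theorem 4.4.* **Step 1: A set meeting each circuit at most twice.** We find $R\subseteq E$ such that $E\setminus R$ has bounded nullity and every circuit contains at most two elements of $R$. A set with these properties after a series contraction also has them before it. The case $|E|=1$ is trivial, so we may use Proposition 6.11.

In each hub tree, number the vertices of the tree path from $a$ to $b$ in order. The *position* of a tree vertex is the number of the nearest vertex on this path. Order the spokes by the positions of their ends, breaking ties arbitrarily. Let $R$ consist of all spokes other than the first $r$ and the last $r$ in each hub tree.

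By (H2), a cycle with no spokes meets each hub tree in the empty set or in its $a$–$b$ path. So the set of all tree edges has bounded nullity, and hence so does $E\setminus R$.

Suppose that a circuit $C$ contains distinct $x_1,x_2,x_3\in R$. It contains no graph cycle of a hub tree, since by (H1) it would equal that cycle and have only two spokes. By (H2), $C$ therefore meets each hub tree in the empty set or in a path between two of $a,b,h$. In particular, $x_i$ is joined to an end of this path by a tree path in $C$, which we call its *leg*. Two legs in one hub tree are vertex-disjoint.

If the leg starts at $a$, let $\tau_i$ be the subtree on all vertices whose position is at most that of $x_i$. The first $r$ spokes end in $\tau_i$. Otherwise it starts at $b\ne a$, and we define $\tau_i$ symmetrically and use the last $r$ spokes. The three subtrees are disjoint, and each contains the corresponding leg.

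Let $C^+$ be the union of $C$ and the edge sets of the $\tau_i$. The added edges form pendant trees, whose new vertices are ordinary and meet no edge of $C$. By (H2), no cycle in $C^+$ uses an added edge. Hence $C$ is the only circuit in $C^+$, and contracting $C^+\setminus\{x_1,x_2,x_3\}$ turns $x_1,x_2,x_3$ into a triangle. By (H1), each $x_i$ becomes parallel to its $r$ chosen spokes. This gives an $\mathsf{FT}_r$ minor, a contradiction.

**Step 2: Properties (a) and (b).** Extend a maximal independent subset of $E\setminus R$ to a basis, and pivot so that this basis is the set of slacks. Let $Z$ be the set of nonbasic elements outside $R$. Its size is the nullity of $E\setminus R$, and (a) holds.

Suppose that two row supports cross outside $Z$. On three suitable columns, these rows have the form $(\pm1,\pm1,0)$ and $(0,\pm1,\pm1)$. Up to scaling, exactly one nonzero vector $g$ supported on these columns is orthogonal to both rows. It has three nonzero entries, and by uniqueness $\widetilde g$ has minimal support. This contradicts (a), so the supports are laminar.

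Change the signs of columns so that, for each maximal support, one row with that support is nonnegative outside $Z$. Every other row then has constant sign outside $Z$, since otherwise there is a subdeterminant $\pm2$. Changing signs of rows gives (b).

**Step 3: The converse.** Assume (a). Introduce variables $\eta_Z$, and two variables $\eta_{i,+},\eta_{i,-}$ for each $i\notin Z$. If $g\in\mathcal T(A')$ equals $\epsilon e_i+\epsilon'e_j$ outside $Z$, associate with it the two linear forms
$$
\eta_{i,\epsilon}-\eta_{j,-\epsilon'}+g_Z^\top\eta_Z,\qquad\eta_{j,\epsilon'}-\eta_{i,-\epsilon}+g_Z^\top\eta_Z.
$$
If $g$ has fewer nonzero entries outside $Z$, omit the terms of the missing indices. Both forms take the value $\theta^\top g$ at $\eta_{i,\pm}=\pm\theta_i$ and $\eta_Z=\theta_Z$.

Let $H$ be the matrix of these forms. Outside $Z$, each row has at most one entry $1$ and at most one entry $-1$, so that part is TU. Expanding along the columns in $Z$ and the sign column shows that Lemma 6.2 applies with $D=(2d+1)^{|Z|+1}$.

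From its solution $\eta'$, define $w_i=\eta'_{i,+}-\eta'_{i,-}$ and $w_Z=2\eta'_Z$. Then $w^\top g$ is the sum of the two forms of $g$. It has the required sign, and $|w^\top g|\le2dD$. ∎

*Proof of Theorem 4.2(B).* Apply both parts of Theorem 4.4 to each component. The margin bounds stated in Theorem 4.2 follow from Lemma 6.1. ∎

### 6.7. Tightness of the lower bounds

Call a nonempty set $S\subseteq\mathcal T(A)$ *consistent* if some weight is positive on all of it. For such a set, put
$$
\mu(S)=\max_{\|\theta\|_2\le1}\ \min_{g\in S}\theta^\top g>0.
$$

**Lemma 6.12.** Let $S$ be consistent and put $\mu=\mu(S)$. There are a unit vector $\bar\theta$ and $g^1,\dots,g^N\in S$, with $N\le d$, such that
$$
\bar\theta^\top g^n=\mu\quad(1\le n\le N),\qquad\mu\bar\theta\in\operatorname{Conv}\{g^1,\dots,g^N\}.\tag{6.4}
$$
After sign changes of columns, the regions $\{0,g^n\}$ with observations $g^n$ form an instance with $N\gamma(\ell_{\mathrm{sub}})\le\mu$, for either choice of $\Theta$.

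*Proof.* By the minimax theorem, the point of $\operatorname{Conv}S$ nearest to $0$ has norm $\mu$. Write it as $\mu\bar\theta$. Carathéodory's theorem in the supporting hyperplane $\bar\theta^\top g=\mu$ gives (6.4).

The bounds $\min(0,\widetilde g^n)\le\widetilde x\le\max(0,\widetilde g^n)$ define exactly $\{0,g^n\}$, since a kernel vector supported on this circuit is a multiple of $\widetilde g^n$. Change signs so that $\bar\theta\ge0$, and take $\theta^*=\bar\theta/\|\bar\theta\|_1$. Considering tuples that differ from the data in one sample, we get
$$
N\gamma(\ell_{\mathrm{sub}})\le\max_{\theta\in\Theta}\min_n\theta^\top g^n\le\max_{\theta\in\Theta}\mu\,\theta^\top\bar\theta\le\mu.\qquad∎
$$

We now use the matrices of graphs described in §5. Any assignment of lengths to oriented edges defines a weight $\theta$. If $\|\theta\|_2\le1$, its value on a circulation with entries in $[-1,1]$ has absolute value at most $\sqrt d$.

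**Proposition 6.13.**

(A) The graphs $\mathsf{FT}_{r+1}$, with $d=3r+1$, and $\mathsf{DK}_r$, with $d=3r-1$, have consistent sets with $\mu\le\sqrt d\,2^{-r}$.

(B) If $r$ is a power of two, the graphs $\mathsf{DC}_r$, with $d=r+1$, and $\mathsf{CL}_{2r}$, with $d=4r+1$, have consistent sets with $\mu\le r^{-r/2}2^{O(r)}$.

*Proof.* In each case, let $\theta$ attain $\mu$ for the set constructed.

*Fat triangle.* Orient the triangle cyclically and index each parallel class by $0,\dots,r$. Let $g_{ijk}$ be the triangle using edges $i,j,k$. Give these edges lengths $3^i-1$, $3^j-1$ and $1-2\cdot3^k$. Then the circuits
$$
-g_{iii},\qquad g_{i+1,0,i},\qquad g_{0,i+1,i}\qquad(0\le i<r)
$$
have positive length, and we let $S$ consist of them. With $\delta_i=g_{ii0}-g_{000}$, we have
$$
\delta_{i+1}-2\delta_i=g_{i+1,0,i}+g_{0,i+1,i}-2g_{iii}.
$$
Thus $\theta^\top\delta_{i+1}\ge2\theta^\top\delta_i+4\mu$. Since $\delta_0=0$, we obtain $\sqrt d\ge\theta^\top\delta_r\ge2^r\mu$.

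*Doubled $K_{2,r}$.* Branch $i$ consists of two consecutive parallel pairs. It contains four paths $P_i^{jk}$, $j,k\in\{0,1\}$, from one fixed vertex to the other. They satisfy $P_i^{00}+P_i^{11}=P_i^{01}+P_i^{10}$. Choose edge lengths so that $P_i^{jk}$ has length $4^i(2j+2k-1)$. Let $S$ consist of $P_1^{01}-P_1^{00}$, $P_1^{10}-P_1^{00}$, and
$$
P_{i+1}^{01}-P_i^{11},\qquad P_{i+1}^{10}-P_i^{11},\qquad P_i^{00}-P_{i+1}^{00}\qquad(1\le i<r).
$$
All of these are signed circuits of positive length. With $\delta_i=P_i^{11}-P_i^{00}$, we have $\theta^\top\delta_1\ge2\mu$ and
$$
\delta_{i+1}-2\delta_i=(P_{i+1}^{01}-P_i^{11})+(P_{i+1}^{10}-P_i^{11})+2(P_i^{00}-P_{i+1}^{00}).
$$
Again $\sqrt d\ge\theta^\top\delta_r\ge2^r\mu$.

*Doubled cycle and crossed ladder.* Both graphs have signed circuits
$$
g(\xi)=h_0+\sum_{i=1}^r\xi_ih_i\qquad(\xi\in\{\pm1\}^r),
$$
where the $h_i$ are circulations with entries in $[-1,1]$. In $\mathsf{DC}_r$, go around the cycle and let $\xi_i$ select an edge of the $i$th pair. In $\mathsf{CL}_{2r}$, go forward through $a_0,a_2,\dots,a_{2r}$ and back through $b_{2r},\dots,b_2,b_0$. Here $\xi_i$ selects which of $a_{2i-1},b_{2i-1}$ is used going forward, and the other is used going back. The vectors $h_0,\dots,h_r$ are linearly independent. Indeed, $h_1,\dots,h_r$ are nonzero with disjoint supports, and only $h_0$ carries net flow around the cycle or on $a_0b_0$.

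By Håstad (1994), there is a threshold function $f\colon\{\pm1\}^r\to\{\pm1\}$ such that every integer representation $f(\xi)=\operatorname{sign}(w_0+\sum_iw_i\xi_i)$ has $\max_i|w_i|\ge r^{r/2}2^{-O(r)}$. By linear independence, $S=\{f(\xi)g(\xi)\mid\xi\in\{\pm1\}^r\}$ is consistent.

Let $w_i$ be an integer nearest to $(r+1)\theta^\top h_i/\mu$. The total rounding error is at most $(r+1)/2$, so $w$ represents $f$. Therefore $(r+1)\sqrt d/\mu+1\ge r^{r/2}2^{-O(r)}$. ∎

*Proof of Theorem 4.3.* If $\mathcal A$ does not contain a family, it excludes all sufficiently large members of that family as minors. The upper bounds on $W_{\mathcal A}$ thus follow from Theorem 4.2 and (6.1). Lemma 6.1 turns them into the lower bounds on $\Gamma_{\mathcal A}$.

In cases 2 and 3, apply Proposition 6.13 with the largest permitted $r$ for which the dimension is at most $d$. Then $r=\Omega(d)$, and Lemma 6.12 gives $\Gamma_{\mathcal A}(d)\le2^{-\Omega(d)}$ and $\Gamma_{\mathcal A}(d)\le d^{-\Omega(d)}$, respectively. Lemma 6.1 now gives the lower bounds on $W_{\mathcal A}$. ∎

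## 7. Iteration bounds for totally unimodular programs

A small margin makes the bound of Theorem 3.2 large, but this alone does not show that PSGD is slow. The next proposition shows that it is slow on our instances.

**Proposition 7.1.** Run PSGD (SRSL) on the instance of Lemma 6.12, with $\Theta=B^d$ and $\theta^1=-\bar\theta$. The first index $T$ with $\ell_{\mathrm{sub}}(\theta^T)=0$ satisfies
$$
T\ge e^{-1}(2\beta d\mu)^{-2/(1+\beta^2)}.
$$

*Proof.* For $t<T$, let $I_t\ne\emptyset$ be the set of samples on which the solver returns $0$. The step direction is
$$
h_t=\frac{\sum_{n\in I_t}g^n}{\big\|\sum_{n\in I_t}g^n\big\|_2}.
$$
By (6.4), the numerator is a nonzero integer vector, and hence $0<\bar\theta^\top h_t\le d\mu$. Also $(\theta^t)^\top h_t\le0$. The projection therefore divides $\theta^t+\beta t^{-1/2}h_t$ by a number $\rho_t\in[1,\sqrt{1+\beta^2/t}\,]$.

Put $R_t=\prod_{j<t}\rho_j$, so that $R_t\le(eT)^{\beta^2/2}$ for $t\le T$. The recursion gives
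$$
R_T\theta^T=-\bar\theta+\sum_{t<T}\beta t^{-1/2}R_th_t.
$$
Since the loss vanishes at $\theta^T$, we have $(\theta^T)^\top g^n\ge0$ for all $n$. By (6.4), $\bar\theta^\top\theta^T\ge0$. Taking inner products with $\bar\theta$, we obtain
$$
1\le2\beta d\mu\sqrt T\,(eT)^{\beta^2/2}\le2\beta d\mu\,(eT)^{(1+\beta^2)/2}.\qquad∎
$$

*Proof of Theorem 4.5.* The instances considered have $N\le d$ and allow $L=\sqrt d$. Theorem 3.2 gives $T_{\mathcal A}(d)=O(1+d^3\Gamma_{\mathcal A}(d)^{-2})$, which yields the three upper bounds. The instances from Lemma 6.12 and Proposition 6.13 are among those considered, and Proposition 7.1 yields the two lower bounds. ∎

## 8. Conclusion

For every minor-closed class of totally unimodular matrices, we determined whether the worst-case margin of exact inverse optimization is at least inverse polynomial, $2^{-\Theta(d)}$, or $d^{-\Theta(d)}$. Four families of graphs separate the cases. In the polynomial case, each component is M$^\natural$-convex up to a change of basis and boundedly many variables. The same classification governs equivalent integer objectives and the worst-case number of PSGD iterations.

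Our constants $c(r)$ depend on the matroid grid theorem, and we have not tried to optimize them. The hard instances use two-sided bounds, and the iteration lower bound concerns the unit ball with a worst-case initial point. It remains open to classify systems in which only upper bounds vary, and to extend the classification to matrices whose Graver bases have bounded $\ell_\infty$ norm.

## References

- Alon, N. and Vu, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79, 133–160.
- Bernstein, A., Bodwin, G. and Wein, N. (2024). Are there graphs whose shortest path structure requires large edge weights? *ITCS*; arXiv:2308.13054.
- Briański, M., Koutecký, M., Král', D., Pekárková, K. and Schröder, F. (2022). Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. arXiv:2202.05299.
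- Ding, G. (1996). Bounding the number of circuits of a graph. *Combinatorica* 16, 331–341.
- Eisenbrand, F., Hunkenschröder, C., Klein, K.-M., Koutecký, M., Levin, A. and Onn, S. (2019). An algorithmic theory of integer programming. arXiv:1904.01361.
- Frank, A. and Tardos, É. (1987). An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7, 49–65.
- Gallot, P., Lhote, N. and Nguyễn, L. T. D. (2026). The structure of polynomial growth for tree automata/transducers and MSO set queries. *TheoretiCS*; arXiv:2501.10270.
- Geelen, J., Gerards, B. and Whittle, G. (2002). Branch-width and well-quasi-ordering in matroids and graphs. *J. Combin. Theory Ser. B* 84, 270–290.
- Geelen, J., Gerards, B. and Whittle, G. (2007). Excluding a planar graph from GF(q)-representable matroids. *J. Combin. Theory Ser. B* 97, 971–998.
- Håstad, J. (1994). On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7, 484–492.
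- Hochbaum, D. S., Megiddo, N., Naor, J. and Tamir, A. (1993). Tight bounds and 2-approximation algorithms for integer programs with two variables per inequality. *Math. Program.* 62, 69–83.
- Kashyap, N. (2009). On minimal tree realizations of linear codes. *IEEE Trans. Inform. Theory* 55, 3501–3519.
- Kitaoka, A. (2024). Exact solution to data-driven inverse optimization of MILPs in finite time via gradient-based methods. arXiv:2405.14273.
- Kitaoka, A. (2026a). Explicit iteration complexity of exact data-driven inverse optimization for integer linear programs. arXiv:2607.22263.
- Kitaoka, A. (2026b). Online inverse integer linear optimization via small-gradient skipping: constant regret and finite mistakes. arXiv:2609.09809.
- Kitaoka, A. (2026c). Outperformance inverse optimization: learning objective functions that outperform agent decisions. arXiv:2610.09890.
- Mohajerin Esfahani, P., Shafieezadeh-Abadeh, S., Hanasusanto, G. A. and Kuhn, D. (2018). Data-driven inverse optimization with imperfect information. *Math. Program.* 167, 191–234.
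- Murota, K. (2003). *Discrete Convex Analysis*. SIAM.
- Oki, T. and Sakaue, S. (2026). Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. arXiv:2602.01682.
- Onn, S. (2010). *Nonlinear Discrete Optimization*. European Mathematical Society.
- Oxley, J. (2011). *Matroid Theory*, 2nd ed. Oxford University Press.
- Tutte, W. T. (1965). Menger's theorem for matroids. *J. Res. Nat. Bur. Standards* 69B, 49–53.
- Weber, A. and Seidl, H. (1991). On the degree of ambiguity of finite automata. *Theoret. Comput. Sci.* 88, 325–349.
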